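\documentclass{amsart}
\usepackage{amssymb,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\title[Completing mixed H\"older tensors]{Completing mixed H\"older tensors \\
without knowing their geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sparse grids approximate a mixed H\"older function to error $\varepsilon^\alpha$
from about $\frac{1}{\varepsilon}$ samples at known locations. We study what
remains of this result when the locations are hidden. Fix $d \ge 2$ and $0 <
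\alpha \le 1$, and let $f$ be an $N \times \cdots \times N$ tensor of order $d$
that is $\alpha$-mixed H\"older, with constant $1$, with respect to unknown
locations of its indices in $[0,1]$. We give a randomized polynomial time
algorithm that reads
$$
\lesssim \frac{N \log N}{\delta} + \frac{1}{\varepsilon} \left( \frac{1}{\delta}
\log \frac{1}{\varepsilon} \right)^{C(d,\alpha)}
$$
adaptively chosen entries and, with probability at least $9/10$, recovers all but
a fraction $\delta$ of the entries of $f$ to within $\varepsilon^\alpha$. For
small fixed $\delta$ and $\varepsilon \ge N^{-d}$, this number of entries is
optimal up to logarithmic factors. The exceptional set cannot be removed: uniform
error $N^{-\alpha}/50$ requires $\gtrsim N^2$ entries, although $N (\log
N)^{O(1)}$ entries suffice when the locations are known.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Introduction}
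Let $F$ be a function on $[0,1]^d$, let $[N] = \{1,\ldots,N\}$, and let
$t_1,\ldots,t_d : [N] \to [0,1]$ assign a location to each index. We consider the
tensor
\begin{equation} \label{latent}
f(i_1,\ldots,i_d) = F\big(t_1(i_1),\ldots,t_d(i_d)\big)
\end{equation}
in the situation where entries of $f$ can be looked up, but neither $F$ nor the
locations are known. For example, $f$ could be a table of the values of $F$ on a
grid whose axes have been shuffled. The regularity that we assume can be stated
directly in terms of $f$. For $\vec{i}, \vec{i}' \in [N]^d$ and a nonempty set $J
\subseteq \{1,\ldots,d\}$, the mixed difference is
$$
\Delta_J f(\vec{i},\vec{i}') = \sum_{J' \subseteq J} (-1)^{|J'|}
f\big(\vec{i}^{\,J'}\big),
$$
where $\vec{i}^{\,J'}$ is obtained from $\vec{i}$ by replacing $i_j$ with $i'_j$
for each $j \in J'$.

\begin{definition} \label{defmixed}
A \emph{geometry} consists of symmetric functions $\rho_1,\ldots,\rho_d : [N]^2
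\to [0,\infty)$ such that, for every $j$ and every integer $s \ge 0$, the set
$[N]$ has a partition into at most $2^s$ sets of $\rho_j$-diameter at most
$2^{-s}$. A tensor $f : [N]^d \to \R$ is \emph{$\alpha$-mixed H\"older} if there
exists a geometry such that
\begin{equation} \label{mixed}
|\Delta_J f(\vec{i},\vec{i}')| \le \prod_{j \in J} \rho_j(i_j,i_j')^\alpha
\end{equation}
for all $\vec{i},\vec{i}'$ and all nonempty $J$.
\end{definition}

If $F$ is $(1,\alpha)$-mixed H\"older in the sense of \cite{Marshall2019}, for
instance if $|\partial^\beta F| \le 1$ for all $\beta \in \{0,1\}^d$ and $\alpha
= 1$, then \eqref{latent} satisfies this definition with $\rho_j(i,i') = |t_j(i)
- t_j(i')|$. The locations need not be evenly spread. We do not require the
triangle inequality, so locations in $[0,1]^D$ also define a geometry, namely
$\rho_j(i,i') = (\frac12 \|t_j(i) - t_j(i')\|_\infty)^D$.

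\subsection{Motivation} \label{motivation}
When the geometry is known, the method of Smolyak \cite{Smolyak1963} recovers
every entry of $f$ to within $\varepsilon^\alpha$ from $\frac{1}{\varepsilon}
(\log \frac{1}{\varepsilon})^{O(1)}$ entries. See \cite{BungartzGriebel2004} for
a survey, and \cite{KPU2026} for a recent proof that the method is optimal in the
uniform norm for periodic functions, including the power of the logarithm.
Marshall \cite{Marshall2018,Marshall2019} showed that a similar number of
independent random samples gives this accuracy in $L^2([0,1]^d)$. Both
constructions depend on knowing which dyadic boxes contain each sample.

The closing section of \cite{Marshall2019} suggests that such results could lead
to methods for completing matrices and tensors, within the program of Coifman and
Gavish \cite{CoifmanGavish2011,GavishCoifman2012}; see also
\cite{AnkenmanLeeb2018,Mishne2016}. In that program, a data array is equipped
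with a partition tree on each axis so that it becomes mixed H\"older. Once the
trees are available, the array can be recovered from a sparse grid of its
entries. However, the trees are computed from the array itself, by an iterative
heuristic that uses the current tree on one axis to improve the tree on another.
For completion this is circular: the geometry tells us which entries to read,
and the entries are our only information about the geometry. Can the sparse grid
rate be attained efficiently if nothing is known about the geometry except that
it exists?

Methods that need no geometry usually rely on low rank. This is the case for
adaptive matrix and tensor completion \cite{KrishnamurthySingh2013} and for cross
approximation \cite{OseledetsTyrtyshnikov2010,Zhang2019}, where the number of
entries read is at least of the order of $N$ times the rank. Mixed H\"older
matrices do not have small enough rank. For $k \sim \varepsilon^{-1/2}$, every
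matrix that consists of $k \times k$ constant blocks with values $\pm 2
\varepsilon^\alpha$ is mixed H\"older, and so guarantees based on rank call for
$\gtrsim N \varepsilon^{-1/2}$ entries.

Closer to our model are estimators for smooth functions of hidden locations, such
as the nearest neighbor method of Li, Shah, Song and Yu \cite{LSSY2017} and the
block polynomial method of Lee and Wang \cite{LeeWang2021}. These allow noisy
observations, but they use isotropic smoothness, for which accuracy
$\varepsilon^\alpha$ corresponds to $\varepsilon^{-d}$ blocks. We also mention
the geometry-oblivious compression method of \cite{YLRB2017} for positive
definite matrices. Finally, one can search through all systems of trees for one
that fits a random sample of entries. This is economical in the number of
entries, but takes time exponential in $N$. We know of no earlier polynomial time
completion method that attains the sparse grid rate, even for $d = 2$.

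\subsection{Main result} \label{mainresult}
Throughout, $d \ge 2$ and $0 < \alpha \le 1$ are fixed, and $N \ge 2$. Constants
implicit in $\lesssim$, $\gtrsim$, $\sim$ and $O(1)$ depend only on $d$ and
$\alpha$. An operation is an exact arithmetic operation or comparison of real
numbers, or a draw of a uniform or Gaussian random variable.

\begin{theorem} \label{thm1}
There is a constant $C = C(d,\alpha)$ and a randomized algorithm with the
following property. Let $0 < \varepsilon,\delta \le 1/4$, set $\Lambda =
\frac{1}{\delta} \log \frac{1}{\varepsilon}$, and let $f : [N]^d \to \R$ be an
$\alpha$-mixed H\"older tensor. Given $N,d,\alpha,\varepsilon,\delta$, and no
information about the geometry, the algorithm reads at most
$$
C\, \frac{N \log N}{\delta} + \frac{\Lambda^C}{\varepsilon}
$$
adaptively chosen entries of $f$, performs at most $(\varepsilon^{-1} N \log N +
\varepsilon^{-3}) \Lambda^C$ operations, and returns a representation of a tensor
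$\tilde{f}$ such that
\begin{equation} \label{goal}
\# \big\{ \vec{i} \in [N]^d : |f(\vec{i}) - \tilde{f}(\vec{i})| >
\varepsilon^\alpha \big\} \le \delta N^d
\end{equation}
with probability at least $9/10$. The representation consists of at most $dN +
\Lambda^C/\varepsilon$ numbers, and any entry of $\tilde{f}$ can be computed from
it in $\Lambda^C/\varepsilon$ operations.
\end{theorem}

For example, take $\varepsilon = 1/N$, which is the resolution of a regular grid.
Then $99\%$ of the $N^d$ entries are recovered to within $N^{-\alpha}$ from $N
(\log N)^{O(1)}$ entries. Up to logarithmic factors, this is what Smolyak's
method uses when it is told the geometry. The count based on rank is $N^{3/2}$,
and the count based on isotropic smoothness is $N^d$.

The next theorem shows that both terms in the number of entries are needed. It
also explains why the error is measured by \eqref{goal}, and not in $L^2$ or
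$L^\infty$.

\begin{theorem} \label{thm2}
Suppose that $N$, $1/\varepsilon$ and $1/\delta$ are sufficiently large in terms
of $d$ and $\alpha$, and that $\varepsilon \ge N^{-d}$. Consider an adaptive
randomized algorithm, with unlimited computing time, that reads at most $q$
entries and succeeds with probability at least $9/10$ on every $\alpha$-mixed
H\"older tensor whose geometry comes from locations in $[0,1]$.
\begin{enumerate}[(i)]
\item If success means \eqref{goal}, then $q \gtrsim \varepsilon^{-1} + N \min
\{\delta^{-1}, \varepsilon^{-1/2}, N\}$.
\item If success means root mean square error at most $N^{-\alpha}$, then $q
\gtrsim N^{1 + 2\alpha/(4\alpha+1)}$.
\item If success means uniform error at most $N^{-\alpha}/50$, then $q \gtrsim
N^2$.
\end{enumerate}
\end{theorem}

With a known geometry, $N (\log N)^{O(1)}$ entries suffice in (ii) and (iii).
Thus, at this accuracy, hiding the geometry costs a power of $N$ in $L^2$ and
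$L^\infty$, but only logarithmic factors for a typical entry.

\begin{remark}[High probability]
The entrywise median of $\ell$ independent runs satisfies \eqref{goal}, with
$4\delta$ in place of $\delta$, with probability at least $1 - e^{-c\ell}$ for an
absolute constant $c > 0$. Indeed, with this probability at least $3\ell/4$ runs
succeed, and then at any entry where the median is inaccurate, at least $\ell/4$
successful runs are inaccurate.
\end{remark}

\begin{remark}[Method] \label{method}
The geometry is not determined by $f$, and the algorithm does not try to find it.
It repeatedly halves the largest index set by grouping slices whose differences
are simple. If this set has $n$ elements, then the difference of two slices at
distance $1/n$ has only about $1/(\varepsilon n)$ degrees of freedom, so each
halving should cost about $1/\varepsilon$ entries. To find the groups, we
alternate between learning functions on the other axes and cutting the current
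groups with random hyperplanes. The alternation is inspired by
\cite{CoifmanGavish2011,GavishCoifman2012}. The learning step is a version of
adaptive length-squared sampling \cite{DRVW2006,FKV2004}, the cuts are related to
those in \cite{DasguptaFreund2008,GoemansWilliamson1995}, and the number of
rounds is bounded by an entropy increment argument as in \cite{Tao2006}. The main
new point is that, after the learning step, a cut rarely separates two indices
that are close in the hidden geometry; see Lemma \ref{safe}.
\end{remark}

\subsection{Organization}
Three preliminary lemmas are collected in \S \ref{preliminaries}. In \S
\ref{embedding} we define a random embedding of the slices of $f$ and analyze
cuts made in this embedding. Theorem \ref{thm1} is proved in \S \ref{proofofmain}
and Theorem \ref{thm2} in \S \ref{lower}. Some open questions are listed in \S
\ref{discussion}.

\section{Preliminaries} \label{preliminaries}
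\subsection{Notation}
Set $p = d-1$. For $x \in [N]$, the \emph{slice} $f_x : [N]^p \to \R$ is defined
by $f_x(y) = f(y,x)$. A \emph{$j$-fiber} of a function or array is obtained by
fixing all variables except the $j$-th. A linear operator on functions of one
variable acts in the $j$-th variable by acting on each $j$-fiber; operators that
act in different variables commute. A \emph{shape} is a vector $\vec{s} \in
\mathbb{Z}_{\ge 0}^p$, and $|\vec{s}| = s_1 + \cdots + s_p$.

Fix a geometry for $f$, and let $\cD_{j,s}$ be the partitions provided by
Definition \ref{defmixed}. For $s \ge 1$, let $V_{j,s}$ be the space of functions
on $[N]$ that are constant on each set of $\cD_{j,s}$, and let $V_{j,0} = \{0\}$.
Thus $\dim V_{j,s} \le 2^s$. These objects are used only in the analysis. Since
each $\rho_j$ is bounded by $1$, we have $|f_x - f_z| \le 1$ for all $x,z$.

\begin{lemma} \label{structure}
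Suppose that $x$ and $x'$ lie in the same set of $\cD_{d,r}$. For every shape
$\vec{s}$ there is a decomposition
$$
f_x - f_{x'} = U_1 + \cdots + U_p + E,
$$
where all $j$-fibers of $U_j$ lie in $V_{j,s_j}$, and $\|E\|_\infty \le
2^{-\alpha(r + |\vec{s}|)}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{structure}]
If $s_j \ge 1$, let $K_j$ be the operator that replaces the $j$-th variable by a
fixed representative of its set in $\cD_{j,s_j}$. If $s_j = 0$, let $K_j = 0$.
With $h = f_x - f_{x'}$, take
$$
U_j = K_j \prod_{i<j} (I - K_i) h \quad \text{and} \quad E = \prod_{j=1}^p (I -
K_j) h.
$$
Each value of $E$ is a mixed difference of $f$ in the last variable and the
variables with $s_j \ge 1$, so the bound follows from \eqref{mixed}.
\end{proof}

\subsection{Smolyak's identity}
We use Smolyak's construction in the following standard algebraic form, which
assumes nothing about the one-dimensional operators. For $k \ge 1$ let
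$$
\cS_k = \{ \vec{s} \in \mathbb{Z}_{\ge 0}^p : k \le |\vec{s}| \le k + p - 1 \}.
$$

\begin{lemma}[Smolyak] \label{smolyak}
For $s \ge 0$, let $M_{j,s}$ be linear operators acting in the $j$-th variable,
with $M_{j,0} = 0$. Define
\begin{equation} \label{smolyakop}
T = \sum_{|\vec{s}| < k} \ \prod_{j=1}^p (M_{j,s_j+1} - M_{j,s_j}).
\end{equation}
Then there are integers $c_{\vec{s}}$ with $|c_{\vec{s}}| \le 2^p$ such that
$$
I - T = \sum_{\vec{s} \in \cS_k} c_{\vec{s}} \prod_{j=1}^p (I - M_{j,s_j}).
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{smolyak}]
Put $R_{j,s} = I - M_{j,s}$, write each factor in \eqref{smolyakop} as $R_{j,s_j}
- R_{j,s_j+1}$, and expand. The coefficient of $\prod_j R_{j,t_j}$ is the sum of
$(-1)^{|\vec{e}|}$ over those $\vec{e} \in \{0,1\}^p$ with $\vec{e} \le \vec{t}$
and $|\vec{t}| - |\vec{e}| < k$. It equals $1$ if $\vec{t} = 0$, in which case
the product is $I$. It vanishes if $0 < |\vec{t}| < k$ or $|\vec{t}| \ge k+p$,
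and its absolute value is always at most $2^p$.
\end{proof}

\subsection{Sampling a column space}
The next lemma is a Gaussian version of the estimate of Frieze, Kannan and
Vempala \cite{FKV2004}. We write $\|\cdot\|_F$ for the Frobenius norm.

\begin{lemma} \label{fkv}
Let $G,G_1,\ldots,G_b$ be independent, identically distributed random matrices
with $\|G\|_F \le 1$, and let $\xi_1,\ldots,\xi_b$ be standard Gaussian vectors,
independent of each other and of the matrices. Let $S$ be the orthogonal
projection onto the span of $G_1 \xi_1,\ldots,G_b \xi_b$. If $P$ is a fixed
orthogonal projection of rank at most $a$, then
$$
\E \|S G\|_F^2 \ge \E \|P G\|_F^2 - \frac{3a}{b}.
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{fkv}]
Put $u_i = G_i \xi_i$ and $\Sigma = \E\, G G^\top = \E\, u_i u_i^\top$. Let $e$
be a unit eigenvector of $\Sigma$ with eigenvalue $\theta > 0$. The vector
$$
w = \frac{1}{b \theta} \sum_{i=1}^b \langle u_i, e \rangle u_i
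$$
lies in the range of $S$ and has mean $e$. Centered jointly Gaussian variables
satisfy $\E X^2 Y^2 \le 3\, \E X^2\, \E Y^2$. Applying this conditionally on
$G_i$ gives
$$
\E \langle u_i,e \rangle^2 \|u_i\|_2^2 \le 3\, \E \|G_i^\top e\|_2^2 \|G_i\|_F^2
\le 3 \theta.
$$
Therefore $1 - \E \|Se\|_2^2 \le \E \|w - e\|_2^2 \le 3/(b\theta)$, that is,
$\theta\, \E \|Se\|_2^2 \ge \theta - 3/b$. The last inequality also holds when
$\theta = 0$. Now $\E \|SG\|_F^2 = \E \tr(S \Sigma)$ is the sum of $\theta\, \E
\|Se\|_2^2$ over an orthonormal eigenbasis. Keep only the terms of the $a$
largest eigenvalues (or all terms, if there are fewer). These eigenvalues sum to
at least $\tr(P \Sigma) = \E \|PG\|_F^2$, which completes the proof.
\end{proof}

\section{Embedding slices} \label{embedding}
\subsection{Summary} \label{setting}
To recognize a close pair of indices by means of Lemma \ref{structure}, we would
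need the spaces $V_{j,s}$. To learn these spaces, we would need close pairs. We
therefore work with a provisional partition $\cP$ of the last axis. From
differences of slices in the same cell we learn substitutes $W_j$ for the spaces
$V_{j,s_j}$, we embed each slice by projecting these substitutes away, and we cut
the cells in the embedding. We will show that a cut rarely separates a close pair
(Lemma \ref{safe}), and that it increases the entropy of $\cP$ unless the cells
already have small spread in the embedding (Lemma \ref{progress}).

The following setting is in force in this section and in \S \ref{halving}. We are
given integers $m \ge 2$ and $B \ge m^d$, and probability measures
$\nu_1,\ldots,\nu_d$ on $[N]$ with supports $A_1,\ldots,A_d$ such that
$$
n := \# A_d = \max_j \# A_j \quad \text{and} \quad 4 \le n \le 2^m.
$$
We set
$$
\eta = 2^{-\alpha m}, \qquad \sigma = B^2 \eta, \qquad r = \lfloor \log_2 n
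\rfloor - 2, \qquad k = m - r, \qquad L_s = B^{11} 2^s,
$$
and $\cS = \cS_k$. Then
\begin{equation} \label{sizes}
2^r \le n/4, \qquad n 2^k \le 8 \cdot 2^m, \qquad \# \cS \lesssim m^{d-2}.
\end{equation}
Let $\mu$ be the average of $\nu_d$ and the uniform probability measure on $A_d$.
If $\cP$ is a partition of $A_d$, a \emph{$\cP$-pair} $(x,z)$ is obtained by
drawing $x$ from $\mu$, and then drawing $z$ from $\mu$ conditioned on the cell
of $x$. Its law is symmetric in $x$ and $z$. A \emph{close pair} is a pair drawn
in this way for the hidden partition $\cD_{d,r}$, restricted to $A_d$.

\subsection{Definition of the embedding}
Fix a shape $\vec{s} \in \cS$ and a partition $\cP$ of $A_d$. A \emph{random
grid} $Y = (Y_1,\ldots,Y_p)$ consists of independent lists, where $Y_j$ is a list
of $L_{s_j}$ independent draws from $\nu_j$. Repetitions are kept. For a function
$h$ on $A_1 \times \cdots \times A_p$, we write $h|_Y$ for the $L_{s_1} \times
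\cdots \times L_{s_p}$ array of its values on the grid. The norm $\|\cdot\|$ of
an array is the root mean square of its entries.

\begin{definition}[Embedding] \label{Psi}
Let $W = (W_1,\ldots,W_p)$, where $W_j$ is a linear space of functions on $A_j$.
Let $Q_j$ be the orthogonal projection of $\R^{L_{s_j}}$ onto the orthogonal
complement of $W_j|_{Y_j}$, acting in the $j$-th variable. The embedding
associated with $W$ and $Y$ is
$$
\Psi(x) = Q_1 \cdots Q_p \, (f_x|_Y), \qquad x \in A_d.
$$
\end{definition}

Enlarging the spaces $W_j$ can only decrease $\|\Psi(x) - \Psi(z)\|$, for every
grid and every pair. The spaces are chosen as follows.

\begin{definition}[Learning] \label{learn}
Start from $W_j = \{0\}$, choose $t$ uniformly from $\{0,\ldots,4B^5 - 1\}$, and
perform $t$ steps. In each step, generate $6 B^4 2^{s_j}$ independent functions
$\phi$ on $A_j$ for each $j$ with $s_j \ge 1$, and afterwards add these functions
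to the respective spaces $W_j$. To generate one function, draw a $\cP$-pair
$(x,z)$, lists $Y_i$ for $i \ne j$, and an array $\xi$ of independent standard
Gaussian variables indexed by the product of these lists. For $y \in A_j$, let
$h_y$ be the array of values of $f_x - f_z$ when the $j$-th variable equals $y$
and the other variables run through their lists, and set
$$
\phi(y) = \Big\langle h_y, \Big( \prod_{i \ne j} Q_i \Big) \xi \Big\rangle.
$$
Here $Q_i$ is formed from the current space $W_i$, and the bracket is the sum of
the products of corresponding entries.
\end{definition}

When $d = 2$, the array $\xi$ is a scalar and $\phi$ is a multiple of $f_x -
f_z$. In all cases, the resulting spaces satisfy
\begin{equation} \label{dimW}
\dim W_j \le 24 B^9 2^{s_j}, \quad \text{and} \quad W_j = \{0\} \text{ if } s_j
= 0.
\end{equation}

\begin{definition}[Cutting] \label{cut}
Choose $W$ by Definition \ref{learn}, draw an independent random grid $Y$, and
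form $\Psi$. In each cell of $\cP$, draw a center $z$ from $\mu$ conditioned on
the cell, and assign to each $x$ in the cell the vector
$$
v(x) = \big( \Psi(x) - \Psi(z), \sigma \big).
$$
These vectors lie in the Euclidean space with norm $\|(g,u)\|^2 = \|g\|^2 + u^2$.
Divide the cell into at most two parts according to the sign of the inner product
of $v(x)$ with a uniformly random unit vector.
\end{definition}

Two vectors at angle $\theta$ are separated with probability $\theta/\pi$, as in
\cite{GoemansWilliamson1995}. The purpose of the last coordinate of $v(x)$ is to
make the cut insensitive to differences that are much smaller than $\sigma$.

\subsection{Properties of the embedding}
Let $P_j$ be the orthogonal projection onto $Q_j (V_{j,s_j}|_{Y_j})$, acting in
the $j$-th variable. It has rank at most $2^{s_j}$ and depends only on $W_j$ and
$Y_j$. The algorithm cannot compute $P_j$. Nevertheless, after learning, a
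typical difference has a very small component in its range.

\begin{lemma} \label{flat}
Choose $W$ by Definition \ref{learn}. Independently, draw a random grid $Y$ and a
$\cP$-pair $(x,z)$, and put $g = \Psi(x) - \Psi(z)$. Then, for each $j$,
$$
\E \, \frac{\|P_j g\|^2}{\|g\|^2 + \sigma^2} \le B^{-4}.
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{flat}]
We may assume that $s_j \ge 1$, since otherwise $P_j = 0$. Imagine that all
$4B^5$ steps are performed, and let $g_t$ and $P_{j,t}$ be the values of $g$ and
$P_j$ after $t$ steps, for the same $Y$, $x$ and $z$.

Fix $t$, and condition on $Y_j$ and on the spaces obtained after $t$ steps. This
fixes $Q_j$ and $P_{j,t}$. Let $G$ be the matrix whose columns are the $j$-fibers
of $g_t$, divided by $(L_{s_1} \cdots L_{s_p} (\|g_t\|^2 + \sigma^2))^{1/2}$. For
any operator $S$ acting in the $j$-th variable,
$$
\|S G\|_F^2 = \frac{\|S g_t\|^2}{\|g_t\|^2 + \sigma^2};
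$$
in particular $\|G\|_F \le 1$. The matrix $G$ is a function of $(x,z)$ and the
lists $Y_i$ with $i \ne j$. Each of the $b = 6B^4 2^{s_j}$ functions $\phi_l$
added to $W_j$ in the next step is generated from an independent copy of these
data, and from a Gaussian array $\xi_l$. If $G_l$ is the corresponding copy of
$G$, then Definition \ref{learn} shows that $Q_j (\phi_l|_{Y_j})$ is a positive
multiple of $G_l \xi_l$.

Let $S$ be the orthogonal projection onto the span of the vectors $G_l \xi_l$.
The step replaces $Q_j$ by $(I - S) Q_j$, and it can only shrink the ranges of
the other projections $Q_i$. Hence $\|g_{t+1}\|^2 \le \|g_t\|^2 - \|S g_t\|^2$.
Since $\log u \ge 1 - 1/u$, it follows that
$$
\log \frac{\|g_t\|^2 + \sigma^2}{\|g_{t+1}\|^2 + \sigma^2} \ge \|SG\|_F^2.
$$
Applying Lemma \ref{fkv} with $a = 2^{s_j}$ and removing the conditioning gives
$$
\E\, \frac{\|P_{j,t}\, g_t\|^2}{\|g_t\|^2 + \sigma^2} \le \E \log \frac{\|g_t\|^2
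+ \sigma^2}{\|g_{t+1}\|^2 + \sigma^2} + \frac{1}{2B^4}.
$$
We average over $t \in \{0,\ldots,4B^5-1\}$. The logarithms telescope, and since
$\|g_0\| \le 1$ and $\sigma \ge 2^{-m}$, their sum is at most $\log(1 +
\sigma^{-2}) \le 2m \le 2B$. The average is thus at most $2B/(4B^5) + 1/(2B^4) =
B^{-4}$.
\end{proof}

Notice that the proof never compares the sizes of $g$ on different grids. Such a
comparison is not available, because $f_x - f_z$ may be very large on a set that
few grids meet. The normalization of $G$ costs nothing, since it does not change
the span of the sampled vectors.

\begin{lemma} \label{safe}
Let $(x,x')$ be a close pair, drawn independently of the cut in Definition
\ref{cut}. The probability that $x$ and $x'$ lie in the same cell of $\cP$ and
are separated by the cut is at most $(2p+1) B^{-2}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{safe}]
Let $z$ be the center of the cell of $x$, and let $\mathcal{E}$ be the event that
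$x'$ lies in this cell. Put $g = \Psi(x) - \Psi(z)$ and $g' = \Psi(x') -
\Psi(z)$. Since $r + |\vec{s}| \ge m$, Lemma \ref{structure} gives
$$
g - g' = Q_1 \cdots Q_p \big( (U_1 + \cdots + U_p + E)|_Y \big) \quad \text{with}
\quad \|E\|_\infty \le \eta.
$$
The $j$-fibers of $Q_1 \cdots Q_p (U_j|_Y)$ lie in the range of $P_j$. Therefore,
$$
\Big\| \prod_{j=1}^p (I - P_j) (g - g') \Big\| \le \eta.
$$
Using the identity $I = \prod_j (I - P_j) + \sum_j \big( \prod_{i<j} (I - P_i)
\big) P_j$, we obtain
\begin{equation} \label{closepair}
\|g - g'\| \le \eta + \sum_{j=1}^p \big( \|P_j g\| + \|P_j g'\| \big).
\end{equation}
The angle $\theta$ between $v = (g,\sigma)$ and $v' = (g',\sigma)$ satisfies
$$
\frac{\theta}{\pi} \le \frac12 \left\| \frac{v}{\|v\|} - \frac{v'}{\|v'\|}
\right\| \le \frac{\|g - g'\|}{\max \{ \|v\|, \|v'\| \}} \le \frac{\eta}{\sigma}
+ \sum_{j=1}^p \left( \frac{\|P_j g\|}{\|v\|} + \frac{\|P_j g'\|}{\|v'\|}
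\right),
$$
where the last step uses \eqref{closepair}. The probability in question is the
expectation of $\theta/\pi$ over the event $\mathcal{E}$. On this event the joint
law of $(x,x',z)$ is symmetric in $x$ and $x'$, so the two terms in the sum
contribute equally. Since $(x,z)$ is a $\cP$-pair, Lemma \ref{flat} and the
Cauchy--Schwarz inequality give $\E ( \|P_j g\|/\|v\| ) \le B^{-2}$. Finally,
$\eta/\sigma = B^{-2}$.
\end{proof}

The entropy of a partition is $\Ent(\cP) = - \sum_{D \in \cP} \mu(D) \log
\mu(D)$. It does not decrease under refinement, and $0 \le \Ent(\cP) \le \log n
\le m$.

\begin{lemma} \label{progress}
Let $\cP'$ be the result of cutting $\cP$, and let $g$ be as in Lemma \ref{flat}.
Then
$$
\Prob ( \|g\| > \sigma ) \le 6 \pi \, \E \big( \Ent(\cP') - \Ent(\cP) \big).
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{progress}]
Dividing a cell $D$ in the proportions $u$ and $1-u$ increases the entropy by at
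least $2u(1-u) \mu(D)$, because $-\log u \ge 1 - u$. Thus the total increase is
at least the probability that the cut separates an independent $\cP$-pair
$(x_1,x_2)$. Let $x_3$ be the center of their cell. The triple $(x_1,x_2,x_3)$ is
exchangeable and independent of $\Psi$. Let $\theta_i$ be the angle between the
two vectors $(\Psi(x_l) - \Psi(x_i),\sigma)$ with $l \ne i$. Then
$$
\E \big( \Ent(\cP') - \Ent(\cP) \big) \ge \frac{\E\, \theta_3}{\pi} = \frac{\E
(\theta_1 + \theta_2 + \theta_3)}{3 \pi}.
$$
It remains to show that some $\theta_i$ is at least $1/2$ whenever $\|\Psi(x_1) -
\Psi(x_2)\| > \sigma$.

Let $\ell > \sigma$ be the length of the longest side of the triangle with
vertices $\Psi(x_1)$, $\Psi(x_2)$, $\Psi(x_3)$, and let $i$ be the index of the
opposite vertex. The two vectors that define $\theta_i$ are at distance $\ell$.
Their lengths $a$ and $b$ can be ordered so that $\sigma \le b \le a \le c$,
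where $c = (\ell^2 + \sigma^2)^{1/2}$. By the law of cosines,
$$
\theta_i^2 \ge 2 - 2 \cos \theta_i = \frac{\ell^2 - (a-b)^2}{ab} \ge \frac{\ell^2
- (c-b)^2}{cb} = 2 - \frac{b}{c} - \frac{\sigma^2}{cb} \ge 1 - \frac{\sigma}{c}.
$$
The right side is at least $1 - 2^{-1/2} > 1/4$, as required.
\end{proof}

\section{Proof of main result} \label{proofofmain}
\subsection{Summary}
Repeated cutting produces a partition of $A_d$ that has at most $n/2$ cells and
small spread in the embeddings of all shapes in $\cS$. We use Lemma \ref{smolyak}
to convert this into a formula for the difference between a slice and the
representative of its cell. The theorem follows by halving the index sets until
they have bounded size, and adding up the differences. We always halve the
largest index set. This ensures that we can afford to evaluate the learned
functions at every remaining index of the other axes.

\subsection{Halving an index set} \label{halving}

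\begin{lemma} \label{halve}
In the setting of \S \ref{setting}, there is a randomized procedure that reads at
most $2^m B^{O(1)}$ entries of $f$, and returns a map $\kappa : A_d \to A_d$ with
at most $n/2$ values together with a function $\tilde{h}$ on $A_1 \times \cdots
\times A_d$, such that the following holds. If $(y,x)$ is drawn from $\nu_1
\times \cdots \times \nu_d$ independently of the procedure, then
\begin{equation} \label{halveeq}
\big| f_x(y) - f_{\kappa(x)}(y) - \tilde{h}(y,x) \big| \lesssim m^{d-2} B^{5/2}
\eta,
\end{equation}
except with probability $\lesssim m^{d-1}/B$. The probability is over both the
procedure and $(y,x)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{halve}] The proof has four steps.

\subsubsection*{Step 1: the partition}
Let $\cP_0 = \{A_d\}$. For $t = 0,\ldots,B-1$, cut $\cP_t$ once for each shape
$\vec{s} \in \cS$, independently, and let $\cP_{t+1}$ be the common refinement of
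the results. Let $W^{t,\vec{s}}$ denote the spaces learned for these cuts. Then
choose $\tau$ uniformly from $\{0,\ldots,B-1\}$, and keep
$$
\cP = \cP_\tau \quad \text{and} \quad W^{\vec{s}} = W^{\tau,\vec{s}}.
$$
Fix a shape $\vec{s}$. Let $\Psi^{\vec{s}}$ be the embedding associated with
$W^{\vec{s}}$ and a new random grid, and let $(x,z)$ be a new $\cP$-pair. We
apply Lemma \ref{progress} conditionally on $\cP_t$ and average over $t$. The
entropy gained in round $t$ is at least that gained by any one of its cuts, and
the total gain is at most $m$. Hence
\begin{equation} \label{smallspread}
\Prob \big( \|\Psi^{\vec{s}}(x) - \Psi^{\vec{s}}(z)\| > \sigma \big) \le \frac{6
\pi m}{B}.
\end{equation}

Next we count the cells. Let $\beta$ be the probability, given $\cP$, that a
close pair lies in two different cells. At most $B \cdot \#\cS$ cuts were made,
so Lemma \ref{safe} gives
$$
\E \beta \le (2p+1)\, \#\cS / B.
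$$
For each set $D$ of the hidden partition of $A_d$, let $D^*$ be a cell of $\cP$
that maximizes $\mu(D \cap D^*)$. Then
$$
\beta = \sum_D \mu(D) \Big( 1 - \sum_{D' \in \cP} \mu(D' \mid D)^2 \Big) \ge
\sum_D \mu(D \setminus D^*).
$$
Every point has $\mu$-measure at least $1/(2n)$, so the sets $D \setminus D^*$
contain at most $2n\beta$ points in total. There are at most $2^r \le n/4$ cells
of the form $D^*$, and every other cell contains one of these points. Thus $\#\cP
\le n/4 + 2n\beta$, and Markov's inequality gives
\begin{equation} \label{fewcells}
\Prob( \#\cP > n/2 ) \le 8\, \E \beta \lesssim m^{d-2}/B.
\end{equation}

Draw one representative from each cell, according to $\mu$ conditioned on the
cell, and let $\kappa(x)$ be the representative of the cell of $x$. If $x$ has
law $\mu$, then $(x,\kappa(x))$ is a $\cP$-pair. We analyze this map below
whatever the number of cells may be. If $\#\cP > n/2$, the procedure returns a
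constant map and $\tilde{h} = 0$ instead; this adds at most \eqref{fewcells} to
the probability of failure.

\subsubsection*{Step 2: the approximation}
For $1 \le j \le p$ and $0 \le s \le k+p-1$, let $\overline{W}_{j,s}$ be the sum
of the spaces $W_j^{\vec{s}}$ over all $\vec{s} \in \cS$ with $s_j = s$. By
\eqref{dimW},
\begin{equation} \label{dimWbar}
\dim \overline{W}_{j,s} \le 24\, \#\cS\, B^{-2} L_s \lesssim L_s/B, \qquad
\overline{W}_{j,0} = \{0\}.
\end{equation}
For each $j$ and $s$, draw a new list $Z_{j,s} = (z_1,\ldots,z_{L_s-1})$ of
independent samples from $\nu_j$. For $y \in A_j$, consider the list
$(y,z_1,\ldots,z_{L_s-1})$, indexed from $0$. Let $\overline{Q}$ be the
orthogonal projection onto the orthogonal complement of the restriction of
$\overline{W}_{j,s}$ to this list. Define
$$
(M_{j,s} \phi)(y) = - \frac{1}{\overline{Q}_{00}} \sum_{l \ge 1}
\overline{Q}_{0l}\, \phi(z_l) \quad \text{if } \overline{Q}_{00} \ge \tfrac12,
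$$
and $(M_{j,s}\phi)(y) = 0$ otherwise. This is the least squares prediction of
$\phi(y)$ from the values of $\phi$ on $Z_{j,s}$. Since $\overline{W}_{j,0} =
\{0\}$, we have $M_{j,0} = 0$. With $T$ given by \eqref{smolyakop}, set
$$
\tilde{h}(y,x) = \big( T (f_x - f_{\kappa(x)}) \big)(y).
$$

\subsubsection*{Step 3: the error}
Since $\nu_d \le 2 \mu$, it suffices to prove \eqref{halveeq} when $x$ has law
$\mu$. Put $h = f_x - f_{\kappa(x)}$ and fix $\vec{s} \in \cS$. Since $y_j$ has
law $\nu_j$, the lists $Y_j = (y_j, Z_{j,s_j})$ form a random grid $Y$, which is
independent of $h$ and of all the learned spaces. Let $\overline{Q}^{(j)}$ be the
projection from Step 2 for the list $Y_j$, and put
$$
\bar{g} = \overline{Q}^{(1)} \cdots \overline{Q}^{(p)} (h|_Y).
$$
We claim that, except with probability $\lesssim m/B$,
\begin{equation} \label{threeevents}
\|\bar{g}\| \le \sigma, \qquad |\bar{g}(0,\ldots,0)| \le B^{1/2} \|\bar{g}\|,
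\qquad \overline{Q}^{(j)}_{00} \ge \tfrac12 \ \text{ for all } j.
\end{equation}
The first inequality follows from \eqref{smallspread}, because $W_j^{\vec{s}}
\subseteq \overline{W}_{j,s_j}$. For the other two, condition on $h$ and the
spaces. Permuting a list $Y_j$ preserves the law of $Y$, and permutes the entries
of $\bar{g}$ and the diagonal of $\overline{Q}^{(j)}$ accordingly. At most a
fraction $1/B$ of the entries of any array exceed $B^{1/2}$ times its root mean
square in absolute value, so the second inequality fails with probability at most
$1/B$. Similarly, by \eqref{dimWbar},
$$
\E \big( 1 - \overline{Q}^{(j)}_{00} \big) = \frac{\E \tr \big(I -
\overline{Q}^{(j)}\big)}{L_{s_j}} \lesssim \frac{1}{B},
$$
and Markov's inequality handles the third. This proves the claim.

When \eqref{threeevents} holds, the definition of $M_{j,s}$ gives
$$
\Big| \Big( \prod_{j=1}^p (I - M_{j,s_j}) h \Big)(y) \Big| =
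\frac{|\bar{g}(0,\ldots,0)|}{\prod_j \overline{Q}^{(j)}_{00}} \le 2^p B^{1/2}
\sigma.
$$
By a union bound, this holds for all $\vec{s} \in \cS$ except with probability
$\lesssim m^{d-1}/B$. Lemma \ref{smolyak} then yields $|h(y) - (Th)(y)| \le 4^p\,
\#\cS\, B^{5/2} \eta$, which is \eqref{halveeq}.

\subsubsection*{Step 4: the number of entries}
In Definition \ref{learn}, one function on $A_j$ requires at most $2n \prod_{i
\ne j} L_{s_i}$ entries, and at most $24 B^9 2^{s_j}$ such functions are
generated. Computing $\Psi$ on $A_d$ requires $n \prod_j L_{s_j}$ entries. Since
$|\vec{s}| < k + p$, each of the $B \cdot \#\cS$ cuts therefore uses at most $n
2^k B^{O(1)}$ entries. The function $\tilde{h}$ uses the values of the $n$ slices
on the sets $Z_{1,s_1} \times \cdots \times Z_{p,s_p}$ with $|\vec{s}| < k+p$,
which are again at most $n 2^k B^{O(1)}$ entries. By \eqref{sizes}, the total is
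at most $2^m B^{O(1)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}[Proof of the error bound and the number of entries]
Let $m \ge 2$ and $B \ge m^d$ be integers to be chosen below, and let $\eta =
2^{-\alpha m}$. The algorithm maintains probability measures
$\nu_1,\ldots,\nu_d$, which are initially uniform on $[N]$. Each stage selects an
axis $j$, constructs a map $\kappa$ from the support of $\nu_j$ to itself, and
replaces $\nu_j$ by its image under $\kappa$. Definition \ref{defmixed} is
symmetric in the axes, so we describe each stage as if its axis were the last.

Let $X^{(0)}$ be a uniformly random element of $[N]^d$, independent of the
algorithm. Let $X^{(t)}$ be obtained from $X^{(t-1)}$ by applying the map of
stage $t$ to the corresponding coordinate. Given the first $t$ stages, the law of
$X^{(t)}$ is the product of the current measures. If $t_*$ is the last stage,
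then
\begin{equation} \label{telescope}
f(X^{(0)}) = f(X^{(t_*)}) + \sum_{t=1}^{t_*} \big( f(X^{(t-1)}) - f(X^{(t)})
\big).
\end{equation}
We define $\tilde{f}$ by approximating each term on the right side.

\subsubsection*{The first $d$ stages}
These reduce each support in turn to at most $2^m$ indices. Draw
$$
q = \left\lceil \frac{2d}{\delta} \log (20 d N^2) \right\rceil
$$
independent points from $\nu_1 \times \cdots \times \nu_p$, and read all $N$
slices at these points. Say that two indices \emph{agree} if their slices differ
by at most $\eta$ at all $q$ points. Greedily choose a maximal set of indices no
two of which agree, and let $\kappa(x)$ be a member of this set that agrees with
$x$. By \eqref{mixed}, two indices in the same set of $\cD_{d,m}$ always agree,
so $\kappa$ has at most $2^m$ values.

Suppose that two slices differ by more than $\eta$ on a set of measure greater
than $\delta/(2d)$. Then their indices agree with probability at most $e^{-q
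\delta/(2d)} \le 1/(20 d N^2)$. Take a union bound over the pairs and the $d$
stages. With probability at least $19/20$, the first $d$ terms of the sum in
\eqref{telescope} are all at most $\eta$ in absolute value, for all but a
fraction $\delta/2$ of the values of $X^{(0)}$. We approximate these terms by
zero. These stages read at most $dNq \lesssim \delta^{-1} N \log N$ entries.

\subsubsection*{The remaining stages}
While some support has at least $4$ elements, apply Lemma \ref{halve} to an axis
with the largest support, and approximate the corresponding term in
\eqref{telescope} by $\tilde{h}(X^{(t-1)})$. There are at most $dm$ such stages.
At the end, read the at most $3^d$ entries on the product of the supports, which
gives $f(X^{(t_*)})$ exactly.

Apply Lemma \ref{halve} at each stage, conditionally on the earlier stages. The
expected fraction of values of $X^{(0)}$ for which \eqref{halveeq} fails at some
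stage is at most $C_0 m^d/B$, for a constant $C_0 \ge 1$. We choose
$$
B = \lceil 40\, C_0 m^d/\delta \rceil.
$$
By Markov's inequality, this fraction is at most $\delta/2$ with probability at
least $19/20$. Altogether, with probability at least $9/10$,
$$
|f - \tilde{f}| \le C_1 B^4 2^{-\alpha m}
$$
on all but a fraction $\delta$ of the entries, where $C_1$ is a constant.

Finally, let $m \ge 2$ be the smallest integer such that $C_1 B^4 2^{-\alpha m}
\le \varepsilon^\alpha$, with $B$ depending on $m$ as above. Then $m \lesssim
\log \frac{1}{\varepsilon \delta} \lesssim \Lambda$, and so $B \le
\Lambda^{O(1)}$. The minimality of $m$ gives $2^m \lesssim
B^{4/\alpha}/\varepsilon$. Since $\Lambda > 2$, constants can be absorbed into
powers of $\Lambda$. Thus \eqref{goal} holds with probability at least $9/10$,
and after the first $d$ stages the algorithm reads at most $2^m B^{O(1)} \le
\Lambda^{O(1)}/\varepsilon$ entries.
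\end{proof}

\subsection{Proof of computational cost}
\begin{proof}[Proof of the remaining claims of Theorem \ref{thm1}]
In each of the first $d$ stages, each of the $N$ indices is compared with at most
$2^m$ chosen indices at $q$ points. This takes at most $\varepsilon^{-1} N \log N
\cdot \Lambda^{O(1)}$ operations.

Consider one application of Lemma \ref{halve}. Each projection on a list of
length $L_s$ is determined by $\lesssim L_s$ spanning vectors, and can be
computed by the Gram--Schmidt process in $\lesssim L_s^3$ operations. A function
$\phi$ on $A_j$ involves only the projections for the axes $i \ne j$, so it costs
at most $n 2^{3(k - s_j)} B^{O(1)}$ operations, and there are at most $2^{s_j}
B^{O(1)}$ such functions for each shape. Computing $\Psi$ on $A_d$, cutting the
cells, and computing the weights of the operators $M_{j,s}$ at every $y \in A_j$
take at most $n 2^{3k} B^{O(1)}$ operations. By \eqref{sizes}, the total over all
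stages is at most $2^{3m} B^{O(1)} \le \varepsilon^{-3} \Lambda^{O(1)}$.

To represent $\tilde{f}$, we store the maps of the first $d$ stages, which take
$dN$ numbers, and the final $3^d$ or fewer entries. For each other stage we store
$\kappa$, the weights of the operators $M_{j,s}$, and the entries used by
$\tilde{h}$, which take at most $n 2^k B^{O(1)}$ numbers. Given these data, one
value of $\tilde{h}$ is a sum of at most $2^k B^{O(1)}$ products of bounded
length. Summing over the stages gives the stated bounds on storage and
evaluation.
\end{proof}

\section{Lower bounds} \label{lower}
In this section we prove Theorem \ref{thm2} by means of three examples. In each
of them, the geometry comes from locations in $[0,1]$. The first two examples are
random tensors, so by fixing the random choices of the algorithm we may treat it
as deterministic. Here $k$ denotes an integer with $1 \le k \le N$, and $[N]$ is
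divided into $k$ blocks, each with at least $N/(2k)$ elements. The letter $c$
denotes a sufficiently small positive constant.

\subsection{Random signs} \label{signs}
Let $k = \lfloor c\, \varepsilon^{-1/d} \rfloor$, which is at most $N$ because
$\varepsilon \ge N^{-d}$. On every axis, give the $l$-th block the location
$l/k$. On each of the $k^d$ products of blocks, let $f$ equal $\pm 2
\varepsilon^\alpha$, with independent uniformly random signs. A mixed difference
vanishes unless all the distances in \eqref{mixed} are at least $1/k$, and it is
always at most $2^{d+1} \varepsilon^\alpha \le k^{-d\alpha}$ in absolute value.
Thus $f$ is $\alpha$-mixed H\"older.

If $q \le k^d/2$, then the products of blocks from which nothing was read contain
at least a fraction $2^{-d-1}$ of the entries. Reversing all of their signs does
not change the output, and at each of these entries the output is within
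$\varepsilon^\alpha$ of at most one of the two values. Hence, with probability at
least $1/2$, the error exceeds $\varepsilon^\alpha$ on at least a fraction
$2^{-d-2} > \delta$ of the entries. This proves $q \gtrsim 1/\varepsilon$ in (i).

\subsection{Random labels}

\begin{lemma} \label{labels}
Let $20 \le k \le N$. For every algorithm that reads at most $Nk/40$ entries,
there is an $\alpha$-mixed H\"older tensor, with locations in $[0,1]$, for which
the following holds with probability at least $3/5$: the error is at least
$k^{-2\alpha}/4$ on at least a fraction $1/(8k)$ of the entries.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{labels}]
Give each index $x$ of the last axis an independent uniformly random label $l(x)
\in [k]$, and the location $l(x)/k$. Locate the indices of the other axes as in
\S \ref{signs}. Let $f_x(y) = k^{-2\alpha}/2$ if $y_1$ lies in block $l(x)$, and
$f_x(y) = 0$ otherwise. Only differences in the first and last variables can be
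nonzero. They are at most $k^{-2\alpha}$ in absolute value, and vanish unless the
corresponding distances are at least $1/k$. Thus \eqref{mixed} holds.

Reading an entry of $f_x$ tests one possible value of $l(x)$. Call $x$
\emph{open} if fewer than $k/2$ entries of $f_x$ have been read and all of them
were zero. Given everything read so far, the label of an open index is uniform on
more than $k/2$ values, so the next entry read from its slice is nonzero with
probability at most $2/k$. Also, at most $2q/k$ slices are read $k/2$ or more
times. The expected number of indices that are not open at the end is therefore
at most $4q/k \le N/10$. So with probability at least $4/5$, at least $N/2$
indices remain open.

The slices that correspond to two different labels differ by $k^{-2\alpha}/2$ on
at least a fraction $1/k$ of their entries. Consequently, for all but at most one
label, the output on the slice has error at least $k^{-2\alpha}/4$ on at least a
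fraction $1/(2k)$ of the slice. An open index has the exceptional label with
conditional probability at most $2/k \le 1/10$. By Markov's inequality, with
conditional probability at least $4/5$, at most half of the open indices have it.
Thus, with probability at least $3/5$, at least $N/4$ slices have the stated
error. Some choice of the labels does at least as well as the average.
\end{proof}

Take $k = \lfloor c \min \{ \delta^{-1}, \varepsilon^{-1/2}, N \} \rfloor$. Then
$k^{-2\alpha}/4 > \varepsilon^\alpha$ and $1/(8k) > \delta$, so \eqref{goal}
requires $q > Nk/40$. Together with \S \ref{signs}, this proves (i).

On the event in Lemma \ref{labels}, the root mean square error is at least
$k^{-2\alpha - 1/2}/12$. This exceeds $N^{-\alpha}$ when $k = \lfloor c
N^{2\alpha/(4\alpha+1)} \rfloor$, which proves (ii).

\subsection{Two transpositions}
For (iii) we only use locations that are permutations of the regular grid. The
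tensors will depend on the first two variables only, and we write them as
matrices. Let $u(i) = i/N$. For $1 \le a \le \lfloor N/2 \rfloor$, put $a^* = a +
\lceil N/2 \rceil$, and let $u_a$ be obtained from $u$ by exchanging the values
at $a$ and $a^*$. The function $\psi_a = u - u_a$ is supported on $\{a,a^*\}$,
where $1/2 \le |\psi_a| \le 1$. With $\lambda = N^{-\alpha}/5$, define
$$
f^0 = \lambda\, u \otimes u \quad \text{and} \quad f^{a,b} = f^0 - \lambda\,
\psi_a \otimes \psi_b.
$$
The tensor $f^0$ is mixed H\"older for the locations $u$. The point of the
example is that $f^{a,b}$ is mixed H\"older for the locations $t_1 = u_a$ and
$t_2 = u_b$. Indeed,
$$
f^{a,b} = \lambda \big( u_a \otimes u_b + \psi_a \otimes u_b + u_a \otimes \psi_b
\big).
$$
All of the factors are bounded by $1$. For these locations, $u_a$ and $u_b$ have
$\alpha$-H\"older constant at most $1$, while $\psi_a$ and $\psi_b$ have
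$\alpha$-H\"older constant at most $2N^\alpha$. So \eqref{mixed} follows from
$\lambda (1 + 4 N^\alpha) \le 1$.

The tensors $f^0$ and $f^{a,b}$ differ only on $\{a,a^*\} \times \{b,b^*\} \times
[N]^{d-2}$, and there they differ by at least $N^{-\alpha}/20$. No output is
uniformly within $N^{-\alpha}/50$ of both. If the algorithm reads nothing from
this set on input $f^0$, then with the same random choices it gives the same
output on $f^{a,b}$. Hence, on input $f^0$, it must read from the set with
probability at least $4/5$. The sets for different pairs $(a,b)$ are disjoint, so
$q \ge \frac45 \lfloor N/2 \rfloor^2$. This proves (iii), and completes the proof
of Theorem \ref{thm2}. \qed

\section{Discussion} \label{discussion}
The mixed H\"older condition is usually regarded as a property of a function
together with a geometry. Theorem \ref{thm1} shows that it can be used as an
assumption on a tensor alone, in the way that low rank is used. For recovering
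most entries, the existence of a good geometry is nearly as useful as the
geometry itself, apart from about $N$ entries that are needed to place the
indices. The resulting approximation is still a sum of sparse grid formulas, but
their one-dimensional operators are learned from the data.

Several questions remain. First, the exponent $C$ obtained from the proof is
large, we have assumed exact arithmetic, and we have not tested the method
numerically. It would be useful to find a practical version, ideally with running
time close to the number of entries read. Second, we have not determined the
optimal dependence on $\delta$ in the term $\Lambda^C/\varepsilon$, or whether
the exponent in Theorem \ref{thm2}(ii) is sharp. Third, our algorithm chooses the
entries that it reads, and the proof says nothing about efficient completion from
independent uniformly random entries. Finally, we only take first differences of
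slices. To exploit higher mixed smoothness without knowing the locations, one
would have to find small groups of slices that admit higher order differences,
together with the weights of those differences.

\end{document}
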